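# How Much Does the Wasserstein Variance Overfit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein variance minimization (WVM) tests whether a predictor is causal by asking how similar the residual distributions of several environments can be made without it. We ask how much of this similarity is created by the minimization itself. Consider a Gaussian model with shift interventions, $E$ environments, $n$ observations and $p=n^{a+o(1)}$ linear predictors, where $0<a<1$. We prove that the minimal empirical Wasserstein variance is asymptotic to $(E-1)^2\frac{1-a}{a}\frac{R}{np}$, where $R$ is the optimal value of population anchor regression with parameter $n/p$. The formula holds under both the null and the alternative. In particular, $p$ irrelevant predictors divide a fixed violation of invariance by a factor of order $p^2$, however small $a$ is. The asymptotic WVM threshold then has no power, and we give a threshold that restores it. When $p$ is proportional to $n$, we determine the minimum up to constant factors.

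## 1 INTRODUCTION

A causal mechanism continues to hold when other parts of a system are perturbed. Invariant causal prediction (Peters et al., 2016) uses this fact to find the direct causes of a target, by searching for regressions whose residuals have the same law in every environment. Martinet, Strzalkowski and Engelhardt (2022) turn the search into an optimization problem. They measure disagreement between residual laws by their *Wasserstein variance*, minimize it over regressions that omit one predictor, and declare that predictor causal if the minimum is large. They compare this procedure to a likelihood ratio test.

The comparison raises a question. Fitting $p$ useless predictors by least squares removes a fraction $p/n$ of the loss. What do $p$ useless predictors do to the Wasserstein variance?

Existing theory mostly concerns one regression or the worst one. For a fixed Gaussian residual, the empirical squared Wasserstein distance has order $\log\log n/n$ (Bobkov and Ledoux, 2019; Berthet and Fort, 2020). The uniform bound of Martinet et al. (2022) and results on max-sliced distances (Niles-Weed and Rigollet, 2022; Boedihardjo, 2024) control the largest error, which far exceeds the minimum we seek. Work on projection pursuit describes which limiting laws can be obtained by projecting Gaussian data (Diaconis and Freedman, 1984; Bickel et al., 2018; Montanari and Zhou, 2022). When $p=o(n)$, only the Gaussian law can, so our question concerns a finer scale.

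The closest work we know is that of Gong, Wu and Xu (2026). They detect a hidden linear dependence between two unmatched samples by comparing projections in Wasserstein distance. Their test succeeds at noise variance $o((d\log d)^{-2})$ in dimension $d=o(n/\log n)$, so the scale $d\log d$ that governs our result already appears there. Such a guarantee calls for a one-sided bound on the null statistic. We know of no earlier determination of the minimum itself.

Here we find its first-order asymptotics, including the constant, for every polynomial growth rate $p=n^{a+o(1)}$ with $0<a<1$. The main tool is a criterion under which a very rare, permutation-invariant event is realized by some projection of Gaussian data.

Section 2 gives the setting. Section 3 states the results, Section 4 presents the propositions behind them, and Section 5 discusses their scope. The proofs are in the appendices.

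## 2 BACKGROUND

There are $E\ge2$ environments, with $E$ fixed and $E'\doteq E-1$. Each has $m$ observations, and $n\doteq Em$. The vector $X^e\in\mathbb R^p$ contains the predictors allowed in the fit. In the WVM test of one predictor, these are all the others.

**Assumption 1 (Gaussian shift model).** All observations are independent. In environment $e$, $(Y^e,X^e)\sim N(\mu_e,\Sigma)$, with $\Sigma$ positive definite.

The parameters may depend on $n$ in any way. The model covers linear Gaussian structural equations under deterministic shift interventions, with or without hidden confounders.

**Wasserstein Variance.** The Wasserstein variance of laws $\nu_1,\dots,\nu_E$ is $\inf_\nu E^{-1}\sum_eW_2^2(\nu_e,\nu)$. Let $\mathrm{WV}(\beta)$ be its value for the laws of $Y^e-\beta^\top X^e$, and let $\widehat{\mathrm{WV}}(\beta)$ be its value for their empirical laws. Set

$$\Gamma\doteq\min_\beta \mathrm{WV}(\beta),\qquad \hat\Gamma\doteq\min_\beta\widehat{\mathrm{WV}}(\beta),$$

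and let $\hat\beta$ attain $\hat\Gamma$.

**Anchor Regression.** Write $\sigma^2(\beta)\doteq\operatorname{Var}(Y^e-\beta^\top X^e)$, which does not depend on $e$, and define

$$R\doteq\min_\beta\Big\{\sigma^2(\beta)+\frac np\,\mathrm{WV}(\beta)\Big\}.$$

Under Assumption 1, $\mathrm{WV}(\beta)$ is the variance of the $E$ residual means. Thus $R$ is the optimal value of anchor regression (Rothenhäusler et al., 2021), with the environment as anchor and parameter $n/p$.

**Additional Notation.** Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ depend only on parameters held fixed. The standard normal density and distribution function are $\varphi$ and $\Phi$. The vectors $z,z'$ are independent standard Gaussians in $\mathbb R^n$, with law $\gamma_n$. The matrix $G$ is $n\times(p+1)$ with independent standard normal entries. Coordinates of $\mathbb R^{p+1}$ are numbered from $0$, and $\mathbb S^p$ is its unit sphere.

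## 3 THE MINIMAL WASSERSTEIN VARIANCE

**Theorem 1 (Overfitting law).** Suppose Assumption 1 holds and $\log p/\log n\to a\in(0,1)$. Then, in probability,

$$\frac{np\,\hat\Gamma}{R}\longrightarrow (E-1)^2\,\frac{1-a}{a},\qquad \frac{\sigma^2(\hat\beta)}{R}\longrightarrow1 .$$

Let $\sigma_0^2\doteq\min_\beta\sigma^2(\beta)$. If the environments are identical, then $R=\sigma_0^2$. The minimum is then smaller than the usual null scale $\sigma_0^2/n$ by a factor of order $p$.

Now suppose that the omitted predictor is a cause that shifts the mean of the target, while the law of $X^e$ does not depend on $e$. Then $R=\sigma_0^2+n\Gamma/p$. For fixed $\sigma_0$ and $\Gamma>0$,

$$\hat\Gamma=(1+o_P(1))\,(E-1)^2\,\frac{1-a}{a}\,\frac{\Gamma}{p^2}.$$

One factor $p$ has a simple origin: the fit cancels the differences in means by adding noise of variance $n\Gamma/p$. The second arises because the fit also makes the order statistics of the environments interlace unusually well.

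**Theorem 2 (Proportional regime).** Suppose Assumption 1 holds and $\zeta\doteq p/(E'm)$ stays in a compact subset of $(0,1)$. Then w.h.p.

$$c\,R\,n^{-2/(1-\zeta)}\le\hat\Gamma\le C\,R\,n^{-2/(1-\zeta)}.$$

**Setting the Thresholds.** The asymptotic threshold $\hat t_\alpha$ of Martinet et al. (2022) is the $(1-\alpha)$-quantile, given the data, of

$$\frac1n\sum_{e=1}^{E'}\int_0^1\mathbb B_e(u)^2\,\hat q(u)^2\,du .$$

The $\mathbb B_e$ are independent Brownian bridges. The function $\hat q$ averages, over environments, the kernel estimates of the quantile density of the residuals at $\hat\beta$. We take the kernel to be nonnegative. Define

$$x_*\doteq\frac{E'^2(1-a)}{a\,p},\qquad \tilde t\doteq\frac{2x_*}{n}\,\widehat{\operatorname{Var}}(Y^1).$$

**Corollary 1 (Loss and recovery of power).** Under the conditions of Theorem 1:

1. For every $\alpha\in(0,1)$, $\mathbb P(\hat\Gamma>\hat t_\alpha)\to0$, whatever the value of $\Gamma$.
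2. Suppose $Y^e=\beta^{*\top}X^e+\varepsilon^e$, where $\varepsilon^e$ is independent of $\beta^{*\top}X^e$ and its law does not depend on $e$. Then $\mathbb P(\hat\Gamma>\tilde t)\to0$.
3. If $\Gamma\ge3\operatorname{Var}(Y^1)\,p/n$, then $\mathbb P(\hat\Gamma>\tilde t)\to1$.

Part 1 does not contradict the consistency theorem of Martinet et al., which keeps $p$ fixed and the minimizer bounded. Both theorems and the corollary are proved in Appendix E.

## 4 THEORETICAL ANALYSIS

Write $r\in\mathbb R^n$ as $(r^1,\dots,r^E)$, with order statistics $r^e_{(i)}$, and put $\bar r_{(i)}\doteq E^{-1}\sum_er^e_{(i)}$. Its empirical Wasserstein variance is $D(r)^2/n$, where

$$D(r)^2\doteq\sum_{e,i}\big(r^e_{(i)}-\bar r_{(i)}\big)^2=\frac1E\sum_{e<e'}\sum_i\big(r^e_{(i)}-r^{e'}_{(i)}\big)^2.\tag{1}$$

For permutations $\pi=(\pi_2,\dots,\pi_E)$, let $V_\pi\doteq\{(w,\pi_2w,\dots,\pi_Ew):w\in\mathbb R^m\}$. The rearrangement inequality gives $D(r)=\min_\pi\operatorname{dist}(r,V_\pi)$.

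Let $P$ be the orthogonal projection onto vectors that are constant in each environment and sum to zero. Its range has dimension $E'$ and is orthogonal to every $V_\pi$. Hence

$$D(r)^2=|Pr|^2+D_0(r)^2,\qquad D_0(r)\doteq D(r-Pr).\tag{2}$$

Both $D$ and $D_0$ are $1$-Lipschitz and absolutely homogeneous.

**Regular Vectors.** Fix $b\in(0,1)$ and set $\rho_*\doteq1-p^{-2+2b}$. Let $\psi_k$ be the orthonormal Hermite polynomials. For a finitely supported signed measure $\nu$, define the seminorm $\|\nu\|_*$ by $\|\nu\|_*^2\doteq\sum_{k\ge1}\rho_*^k(\int\psi_k\,d\nu)^2$.

**Definition 1.** A vector $r$ is *$b$-regular* if the empirical law $\hat\nu_e$ of each $r^e$ satisfies

$$\text{(R1)}\ \int e^{x^2/2}d\hat\nu_e\le\log n,\qquad \text{(R2)}\ m\Big(\int x\,d\hat\nu_e\Big)^2\le\log n,\qquad \text{(R3)}\ m\|\hat\nu_e\|_*^2\le\frac{p}{\log^{1/4}n}.$$

We first compute the probability that a single direction is unusually good.

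**Proposition 1 (Small balls).** Let $\log p/\log n\to a\in(0,1)$, and fix $t>0$ and $b\in(0,1)$. Each of the events

$$\{D(z)^2\le tx_*,\ z\text{ is }b\text{-regular}\}\subseteq\{D(z)^2\le tx_*\}\subseteq\{D_0(z)^2\le tx_*\}$$

has probability $\exp\{-(1+o(1))\,t^{-1}p\log p\}$.

The next two propositions show that the sphere offers $\exp\{(1+o(1))p\log p\}$ effective trials. Let $\varrho$ be the inner product of two independent uniform points of $\mathbb S^p$. Its density is at most $C\sqrt p\,(1-\rho^2)^{(p-2)/2}$. For fixed $\eta\in(0,\pi/4)$, let $\operatorname{cap}(\eta)$ be the normalized measure of a cap of angular radius $\eta$, so that $e^{-Cp}\le\operatorname{cap}(\eta)\le e^{-cp}$.

**Proposition 2 (Realizing rare events).** Let $n^c\le p\le n$ and fix $b,\eta$. Let $F$ be a bounded probability density with respect to $\gamma_n$. Suppose $F$ is invariant under permutations within each environment and vanishes outside a closed set $A$ of $b$-regular vectors. Put

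$$\Psi(\rho)\doteq\mathbb E\big[F(z)\,F(\rho z+\sqrt{1-\rho^2}\,z')\big],$$

and suppose that, for large $n$,

$$\mathbb E\big[\Psi(\varrho);\,|\varrho|>\rho_*\big]\le\operatorname{cap}(\eta).\tag{3}$$

Then w.h.p. some $\theta\in\mathbb S^p$ with $\theta_0\ge\cos2\eta$ satisfies $G\theta\in A$.

**Proposition 3 (Resolution of the sphere).** Let $\log p/\log n\to a\in(0,1)$. Let $\mathcal N$ be a deterministic $\delta$-net of $\mathbb S^p$, with $\delta\doteq1/(p\log^6n)$. Then

$$\min_{\theta\in\mathcal N}D_0(G\theta)\le\min_{\theta\in\mathbb S^p}D_0(G\theta)+o_P(p^{-1/2}).$$

Together they solve the problem for pure noise. Define

$$\Xi_-\doteq\min_{\theta\in\mathbb S^p}D_0(G\theta)^2\ \le\ \Xi_+\doteq\min_{v:\,v_0=1}D_0(Gv)^2.$$

**Proposition 4 (Pure noise).** In the regime of Theorem 1, $\Xi_\pm/x_*\to1$ in probability. In the regime of Theorem 2, w.h.p. both $\Xi_\pm$ lie between $cn^{1-2/(1-\zeta)}$ and $Cn^{1-2/(1-\zeta)}$.

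**Origin of the Tools.** Proposition 1 uses the block method for small deviations of random walks (Mogulskii, 1974). A second moment over directions, as in Proposition 2, is used by Montanari and Zhou (2022). Permanents are used to control permutation mixtures by Han and Niles-Weed (2024). Our permanent bound follows Soules's (2003) extension of Bregman's theorem. The union bound over permutations in Theorem 2 is familiar from shuffled regression (Pananjady et al., 2018).

## 5 DISCUSSION

With polynomially many predictors, the WVM statistic no longer estimates $\Gamma$. After rescaling, it estimates an anchor regression value. The fitted residual variance estimates the same value, which explains why a threshold scaled to the fitted residuals fails.

Our results concern the global minimum, Gaussian data with a common covariance, and equal sample sizes. The upper bounds persist when arbitrary further predictors are added, since these can only lower the minimum. We have not analyzed local optimizers, or the preselection and bootstrap steps that Martinet et al. use in their experiments. Theorem 2 does not identify the leading constant.

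## A PROOF OF PROPOSITION 1

### A.1 First Steps

Put $\Lambda\doteq\sqrt{8(1-a)\log n}$, so that

$$\frac{E'^2\Lambda^2}{8x_*}=ap\log n\sim p\log p.\tag{4}$$

Let $W$ be a standard Brownian motion in $\mathbb R^{E'}$, with time average $\bar W$ over $[0,1]$ and bridge $\mathbb B$. Each coordinate of $W-\bar W$ and of $\mathbb B$ has covariance eigenvalues $(\pi j)^{-2}$, $j\ge1$. This fact and de Bruijn's Tauberian theorem give the classical formulas (see Li and Shao, 2001)

$$\mathbb E\,e^{-\frac{T^2}2\int_0^1|W-\bar W|^2}=\Big(\frac{T}{\sinh T}\Big)^{E'/2},\qquad \log\mathbb P\Big(\int_0^1|\mathbb B|^2<h\Big)\sim-\frac{E'^2}{8h}\quad(h\downarrow0).\tag{5}$$

**Weights.** We use $(N,\kappa)=(m,0)$ for the upper bound and $(N,\kappa)=(n,p/\sqrt{\log n})$ for the lower bound. In either case set

$$\tau\doteq\frac\kappa N,\quad Q(u)\doteq\Phi^{-1}(\tau+(1-2\tau)u),\quad w_j\doteq\frac{Q'(j/N)}N,\quad d_j\doteq\kappa+\min(j,N-j).$$

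For $q\doteq(\Phi^{-1})'$ and $\underline u\doteq\min(u,1-u)$, Mills' inequalities give $|(\log q)'(u)|\le1/\underline u$ and $q(u)\asymp1/(\underline u\sqrt{\log(1/\underline u)})$. Therefore

$$w_j\asymp\frac1{d_j\sqrt{\log(N/d_j)}},\qquad Q'(u)=(1+o(1))Nw_j\quad\text{if }|Nu-j|=o(d_j).\tag{6}$$

**Blocks.** Let $k\le p\log^3n$ satisfy $k/p\to\infty$, and let $\omega\asymp1/(p\sqrt{\log n})$. Cut the indices $k<j\le N-k$ into consecutive blocks. A block starting at $j$ has length $\ell=\lceil\omega/w_j\rceil$, and we stop when the next block does not fit.

By (6), $ck/p\le\ell\le Cd_j/p$. Thus, uniformly over blocks, $\ell\to\infty$ and all weights in the block equal $(1+o(1))\omega/\ell$. Only $o(k)$ indices are left over. The weights in the range sum to $(1+o(1))\{Q(1-k/N)-Q(k/N)\}\sim\Lambda$, so there are $(1+o(1))\Lambda/\omega$ blocks.

### A.2 The Upper Bound

Fix $\epsilon\in(0,1/2)$ and take $k=\lceil p\log^2n\rceil$. Write $z^e_{(j)}=\Phi^{-1}(U^e_j)$. By binomial Chernoff bounds, outside an event of probability $Cne^{-ck}$,

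$$|mU^e_j-j|\le\epsilon d_j\quad\text{for all }e\text{ and }k<j\le m-k.$$

On this range of $u$, $q(u)\ge(1-\epsilon)q(j/m)$. Let $S_j$ be the projection of $(mU_j^e)_{e\le E}$ onto $\mathbf 1^\perp\subset\mathbb R^E$. The second form of (1) then gives

$$D(z)^2\ge(1-\epsilon)^2\sum_{k<j\le m-k}w_j^2|S_j|^2.$$

The variables $mU^e_j$ have the law of the arrival times of a unit Poisson process conditioned on $m$ arrivals in $[0,m]$. Removing these $E$ conditionings costs a factor at most $Cm^{E/2}$ in probability. Afterwards, $S_j$ is a centered random walk with identity covariance on $\mathbf 1^\perp$.

Set $y=tx_*/(1-\epsilon)^2$ and $\lambda=(1-\epsilon)E'\Lambda/(2y)$. Use blocks with $\omega=T/\lambda$, where $T$ is fixed. In each block, $\sum|S_j|^2\ge\sum|S_j-\bar S|^2$, where $\bar S$ is the block average. The right-hand sides are independent across blocks. Donsker's theorem and (5) give

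$$\mathbb E\exp\Big(-\frac{\lambda^2}2\sum w_j^2|S_j|^2\Big)\le\Big\{\Big(\frac T{\sinh T}\Big)^{E'/2}+o(1)\Big\}^{(1+o(1))\lambda\Lambda/T}\le e^{-(1-\epsilon)E'\lambda\Lambda/2},$$

for $T$, and then $n$, large enough. By Markov's inequality,

$$\log\mathbb P\Big(\sum w_j^2|S_j|^2\le y\Big)\le-(1-\epsilon)^2\frac{E'^2\Lambda^2}{8y}.$$

Using (4) and letting $\epsilon\downarrow0$ proves the upper bound for $D$.

The two terms in (2) are independent at $r=z$, and $\mathbb P(|Pz|^2\le\epsilon x_*)\ge n^{-C}$. Hence $\mathbb P(D_0(z)^2\le tx_*)\le n^C\,\mathbb P(D(z)^2\le(t+\epsilon)x_*)$. This proves the upper bound for $D_0$.

### A.3 The Lower Bound

Now $N=n$ and $\kappa=p/\sqrt{\log n}$. By (6),

$$\sum_{j=1}^nw_j^2=O\big(1/(\kappa\log n)\big)=o(1/p).\tag{7}$$

Put $L=\Phi^{-1}(1-\tau)$ and condition on $\max_j|z_j|\le L$. This event has probability $(1-2\tau)^n=e^{-o(p)}$. The pooled order statistics are now $x_j=Q(U_j)$, where the $U_j$ are uniform order statistics.

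Let $\xi_j$ be the environment of $x_j$. The word $(\xi_j)$ is independent of $(U_j)$. It is uniform among *balanced* words, those containing each letter $m$ times. Define

$$S_j^e\doteq\sqrt E\,\big(\#\{i\le j:\xi_i=e\}-j/E\big),\qquad \Delta_j\doteq\sqrt E\,S_j^{\xi_j}.$$

Fix $\epsilon>0$ and set $y=tx_*/(1+\epsilon)$. Lemma 1 below supplies a set of balanced words of probability at least $\exp\{-(1+\epsilon+o(1))E'^2\Lambda^2/(8y)\}$ on which, uniformly,

$$\sum_jw_j^2\Delta_j^2\le(1+o(1))y,\qquad\sum_jw_j^2|S_j|^2=O(1/p),\qquad\max_j|S_j|/d_j=o(1).\tag{8}$$

Condition on any such word. All estimates below are uniform in this choice. By Chernoff bounds, the event $\mathcal U\doteq\{|nU_j-j|\le d_j^{2/3}\text{ for all }j\}$ holds w.h.p.

**Bounding $D$.** If $x_j$ is the $i$th smallest point of its environment, then $j+\Delta_j=Ei$. Replacing $\bar r_{(i)}$ by $x_{Ei}$ in (1) gives $D(z)^2\le\sum_j(x_j-x_{j+\Delta_j})^2$. Also $n^2\,\mathbb E(U_j-U_{j+\Delta})^2\le\Delta^2+|\Delta|$. By (6), (7), (8) and Cauchy–Schwarz,

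$$\mathbb E[D(z)^2;\mathcal U]\le(1+o(1))\sum_jw_j^2(\Delta_j^2+|\Delta_j|)\le(1+o(1))y.$$

Thus $D(z)^2\le tx_*$ with conditional probability at least $\epsilon/(1+\epsilon)-o(1)$.

**Checking Regularity.** Let $\bar\nu$ be the pooled empirical law. It is the empirical law of $n$ independent normals truncated to $[-L,L]$.

Since $\hat\nu_e\le E\bar\nu$ and $\mathbb E\int e^{x^2/2}d\bar\nu=O(L)=O(\sqrt{\log n})$, condition (R1) holds w.h.p. Next,

$$m\Big(\int x\,d\hat\nu_e\Big)^2\le2m\Big(\int x\,d\bar\nu\Big)^2+2D(z)^2,$$

and the first term on the right is $O_P(1)$. So (R2) fails with probability $o(1)$ on $\{D(z)^2\le tx_*\}$.

For (R3), the truncated normal has $\chi^2$-divergence $2\tau/(1-2\tau)$ from the normal. Separating squared bias from variance, and using Mehler's formula (9) below, gives

$$n\,\mathbb E\|\bar\nu\|_*^2\le\frac{2n\tau}{1-2\tau}+\frac{CL}{\sqrt{1-\rho_*^2}}=O\big(p/\sqrt{\log n}\big).$$

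Let $H_e$ be the distribution function of $\hat\nu_e-\bar\nu$. It equals $S^e_j/(m\sqrt E)$ on $[x_j,x_{j+1})$ and vanishes outside $[x_1,x_n)$. Integrate by parts using $\psi_k'=\sqrt k\,\psi_{k-1}$. Bessel's inequality and $k\rho_*^k\le(1-\rho_*)^{-1}$ yield

$$\|\hat\nu_e-\bar\nu\|_*^2\le p^{2-2b}\int H_e^2/\varphi .$$

On $\mathcal U$,

$$\int_{x_j}^{x_{j+1}}\frac{dx}{\varphi(x)}=\frac1{1-2\tau}\int_{U_j}^{U_{j+1}}Q'^2\le2n^2w_j^2(U_{j+1}-U_j).$$

Consequently $\mathbb E[m\|\hat\nu_e-\bar\nu\|_*^2;\mathcal U]\le Cp^{2-2b}\sum_jw_j^2|S_j|^2\le Cp^{1-2b}$. By Markov's inequality, (R3) holds w.h.p.

**Conclusion.** Given the truncation and the word, the smallest event in Proposition 1 has probability bounded away from zero. Multiply by the probabilities of the truncation and of the set of words, use (4), and let $\epsilon\downarrow0$. ∎

### A.4 Supporting Lemma

**Lemma 1.** There is a set of balanced words that satisfies (8) and has the probability stated before (8).

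*Proof.* It suffices to prove the probability bound for independent uniform letters, because conditioning on balance can only increase the probability of a set of balanced words. For independent letters, $S_j$ is a centered random walk with identity covariance on $\mathbf 1^\perp$.

Fix a small $h$ and a large $M$. Consider a block of length $\ell$ entered with $|S|\le h\sqrt\ell$. Call it *successful* if, over the block,

$$\sum\Delta_j^2<h\ell^2,\qquad\max|S_j|<M\sqrt\ell,\qquad|S_{\rm end}|<\tfrac h2\sqrt\ell .$$

We have $\Delta_j=\sqrt E\,S_{j-1}^{\xi_j}+E'$, so $\mathbb E[\Delta_j^2\mid\text{past}]=|S_{j-1}|^2+E'^2$. The sum of the corresponding martingale differences has variance $O(\ell^3)$.

Suppose $\ell\to\infty$ and the rescaled entrance point converges to $s$, with $|s|\le h$. By Donsker's theorem, the rescaled path and $\ell^{-2}\sum\Delta_j^2$ converge jointly to $s+W$ and $\int_0^1|s+W|^2$.

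Write $W(u)=\mathbb B(u)+uW(1)$. The event $|s+W(1)|<h/2$ is independent of $\mathbb B$, has probability at least $ch^{E'}$ with $c$ depending only on $E$, and implies $|s+uW(1)|\le h$ on $[0,1]$. The limit inferior of the success probability is therefore at least

$$ch^{E'}\,\mathbb P\big(\|\mathbb B\|_2<\sqrt h-h,\ \|\mathbb B\|_\infty<M-1\big).$$

By (5), we can choose $h$ and then $M$ so that this exceeds $\exp\{-(1+\epsilon)E'^2/(8h)\}$. By compactness, the latter bound holds for all large $\ell$, uniformly in the entrance point.

Take blocks with $k=\lceil p\sqrt{\log n}\rceil$ and $\omega=y/(h\Lambda)$, and require all of them to succeed. Consecutive block lengths have ratio tending to one, so each success provides the next entrance condition.

At every index outside the blocks, require the letter to be one with the smallest count so far. These requirements cost a factor at least $E^{-3k}=e^{-o(p\log p)}$. They keep $|S_j|=O(1)$ before the first block. The last block has length $O(k/p)$, so it ends with $|S|=O(\log^{1/4}n)$. The rule keeps $|S_j|$ of at most this order, restores $|S_j|=O(1)$ within $O(\log^{1/4}n)$ steps, and ends with a balanced word.

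By (6) and (7), indices outside the blocks contribute $o(1/p)$ to both sums in (8). Each block contributes at most $(1+o(1))h\omega^2$ to the first sum and $(1+o(1))M^2\omega^2$ to the second. There are $(1+o(1))h\Lambda^2/y$ blocks. This gives the first two bounds in (8) and the probability bound. The last bound in (8) follows from $\ell\le Cd_j/p$ and $d_j\ge\kappa$. ∎

## B PROOF OF PROPOSITION 2

### B.1 Bounding the Correlations

Put $u\doteq\sqrt{1-\rho^2}$. The density of a $\rho$-correlated normal pair relative to an independent pair is Mehler's kernel

$$\mathcal K_\rho(x,y)=\sum_{k\ge0}\rho^k\psi_k(x)\psi_k(y)=\frac1u\exp\Big(\frac{x^2}2-\frac{(x-\rho y)^2}{2u^2}\Big).\tag{9}$$

By the permutation invariance of $F$,

$$\Psi(\rho)=\iint F(r)F(r')\prod_{e=1}^E\frac{\operatorname{per}\big(\mathcal K_\rho(r_i^e,r_j'^e)\big)_{i,j\le m}}{m!}\,d\gamma_n(r)\,d\gamma_n(r').$$

Let $r,r'$ be regular and $|\rho|\le\rho_*$. We apply Lemma 2 below to each of these matrices. By (R2), (R3) and Cauchy–Schwarz, its mean entry $\bar a$ satisfies

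$$m(\bar a-1)\le|\rho|\log n+(\rho/\rho_*)^2\,p\log^{-1/4}n.$$

By (R1), all coordinates of $r$ and $r'$ have square at most $3\log n$. If $|\rho|\le1/\log n$, every entry is therefore $1+O(|\rho|\log n)$. Otherwise, (9) and (R1) bound the average row maximum by $u^{-1}\log n$. In both cases the average row oscillation is at most $C|\rho|u^{-1}\log^2n$. Hence

$$\log\Psi(\rho)\le C\rho^2p\log^{-1/4}n+C|\rho|\,u^{-1}\log^3n .$$

For $|\rho|\le1/2$, use $|\rho|\le p^{-1/2}(1+p\rho^2)$. For $1/2<|\rho|\le\rho_*$, use $u^{-1}\le p^{1-b}$. We obtain a sequence $\epsilon_n\to0$ with

$$\Psi(\rho)\le\exp\{\epsilon_n(1+p\rho^2)\}\qquad(|\rho|\le\rho_*).\tag{10}$$

### B.2 Conclusion

Integrals over $\mathbb S^p$ use normalized measure. Call $\theta$ *good* if $G\theta\in A$, and let $Z\doteq\int F(G\theta)\,d\theta$. The even moments of $\sqrt p\,\varrho$ are at most those of a standard normal. By (3) and (10),

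$$\mathbb EZ=1,\qquad\mathbb EZ^2=\mathbb E\Psi(\varrho)\le e^{\epsilon_n}(1-2\epsilon_n)^{-1/2}+\operatorname{cap}(\eta)\to1.$$

Thus $Z\to1$ in probability.

To locate good directions, let $Z(\phi)$ be the average of $F(G\theta)$ over the cap of radius $\eta$ about $\phi$. Then

$$\int Z(\phi)\,d\phi=Z,\qquad\mathbb E\int Z(\phi)^2d\phi=\mathbb E[\Psi(\varrho)\Theta(\varrho)].$$

Here $\Theta(\rho)$ is the measure of the intersection of two caps whose centers have inner product $\rho$, divided by $\operatorname{cap}(\eta)^2$. It satisfies $\mathbb E\Theta(\varrho)=1$ and $\Theta\le1/\operatorname{cap}(\eta)$. By (3) and (10), the last expectation is at most $e^{\epsilon_n(1+p)}+1$.

Markov's inequality and Cauchy–Schwarz now show that $\{\phi:Z(\phi)>0\}$ has measure at least $e^{-o(p)}$ w.h.p. Each point of this set is within angle $\eta$ of a good direction. The set is therefore at distance at least $\eta$ from the set $\mathcal D$ of points having no good direction within angle $2\eta$.

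By Lévy's concentration inequality (Ledoux, 2001), one of any two sets at distance $\eta$ has measure at most $2e^{-c\eta^2p}$. So the measure of $\mathcal D$ tends to zero in probability. By rotation invariance of $G$, its expectation is the probability that $(1,0,\dots,0)\in\mathcal D$. ∎

### B.3 Supporting Lemma

**Lemma 2.** Let $(a_{ij})$ be a nonnegative $m\times m$ matrix, $m\ge2$, with mean entry $\bar a$. Put $o_i\doteq\max_ja_{ij}-\min_ja_{ij}$. Then

$$\frac{\operatorname{per}(a_{ij})}{m!}\le\exp\Big\{m(\bar a-1)+\frac{C\log m}m\sum_io_i\Big\}.$$

*Proof.* Let $g(k)=(k!)^{1/k}$ and $g(0)=0$. Bregman's (1973) theorem bounds the permanent of a zero-one matrix with row sums $k_i$ by $\prod_ig(k_i)$. Write $a_{ij}=\int_0^\infty1\{a_{ij}>t\}\,dt$ and put $k_i(t)=\#\{j:a_{ij}>t\}$. Multilinearity in the rows gives

$$\frac{\operatorname{per}(a_{ij})}{m!}\le\prod_i\int_0^\infty\frac{g(k_i(t))}{g(m)}\,dt.$$

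By Stirling's formula, $k/e\le g(k)\le k/e+C\log(k+1)$. Hence

$$\frac{g(k)}{g(m)}\le\frac km+\frac{C\log m}m\,1\{0<k<m\}.$$

The $i$th integral is thus at most the mean of row $i$ plus $Co_i\log m/m$. Finish with $x\le e^{x-1}$. ∎

## C PROOF OF PROPOSITION 3

### C.1 Comparing Two Nets

Call $r$ *tame* if at most $p$ coordinates of $r-Pr$ exceed $\log n$ in absolute value. Any $p$ coordinates of $z-Pz$ form a Gaussian vector with covariance at most the identity. Exponential Markov and a union bound give

$$\mathbb P(z\text{ is not tame})\le\binom np2^{p/2}e^{-p\log^2n/4}\le e^{-cp\log^2n}.$$

Let $\mathcal N'$ be an $n^{-2}$-net of $\mathbb S^p$ of size at most $(3n^2)^{p+1}$. W.h.p., $G\theta$ is tame for all $\theta\in\mathcal N'$ and $\|G\|\le3\sqrt n$. The minimum over $\mathcal N'$ is then within $3n^{-3/2}$ of the minimum over the sphere.

For $\theta\in\mathcal N'$, choose a nearest $\theta'\in\mathcal N$. Then $G\theta'=\sqrt{1-s^2}\,G\theta+sz$, where $0\le s\le\delta$ and $z$ is standard Gaussian and independent of $G\theta$.

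Condition on a tame $G\theta$. By Lemma 3, every median of $D_0(G\theta')$ is at most $D_0(G\theta)+C\sqrt{\delta\log^3n}$. As a function of $z$, this variable is $\delta$-Lipschitz. By Gaussian concentration,

$$D_0(G\theta')\le D_0(G\theta)+C\sqrt{\delta\log^3n}+\delta\sqrt p\log n$$

except with probability $e^{-p\log^2n/2}$. Both error terms are $o(p^{-1/2})$. A union bound over $\mathcal N'$ finishes the proof. ∎

### C.2 Supporting Lemma

**Lemma 3.** Uniformly over tame $r$ and $0<s\le\delta$, w.h.p. $D_0(r+sz)\le D_0(r)+C\sqrt{\delta\log^3n}$.

*Proof.* We may assume that $Pr=0$ and that each $r^e$ is sorted. Let $\tilde r$ consist of $E$ copies of $(\bar r_{(i)})_{i\le m}$. Since $|r-\tilde r|=D_0(r)$,

$$D_0(r+sz)\le D_0(r)+D(\tilde r+sz).$$

Group the indices $i$ according to the interval $[js,(j+1)s)$ containing $\bar r_{(i)}$. By tameness, there are at most $p+2+2s^{-1}\log n$ groups. We bound $D(\tilde r+sz)^2$ by matching points only within groups.

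After translation and division by $s$, a group of size $k$ consists of $E$ independent copies of $(c_i+z_i)_{i\le k}$, with $c_i\in[0,1]$. Let $H(x)=k^{-1}\sum_i\Phi(x-c_i)$. Since $(1-\Phi)/\varphi$ is bounded on $[-1,\infty)$, we have $\min(H,1-H)\le CH'$.

Let $x_{(i)}$ be the order statistics of one copy, and put $\underline i=\min(i,k-i)$. Suppose $\underline i\ge C_1\log n$, with $C_1$ large. Bernstein's inequality for the number of points below a fixed level gives, with probability at least $1-n^{-2}$,

$$|kH(x_{(i)})-i|\le C\sqrt{\underline i\log n}\le\underline i/2 .$$

It follows that $|x_{(i)}-H^{-1}(i/k)|^2\le C\log n/\underline i$. For the remaining $O(\log n)$ indices, use $x_{(i)}^2\le C\log n$.

There are $n$ points in total, so these bounds hold simultaneously w.h.p. Each group then contributes at most $Cs^2\log^2n$. The total is at most $C(s^2p+s\log n)\log^2n\le C\delta\log^3n$. ∎

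## D PROOF OF PROPOSITION 4

### D.1 The Polynomial Regime

The net in Proposition 3 can be chosen with at most $(3/\delta)^{p+1}=\exp\{(1+o(1))p\log p\}$ points. For $t<1$, Proposition 1 and a union bound show that w.h.p. $D_0(G\theta)^2>tx_*$ throughout the net. Thus $\Xi_-\ge(1-o_P(1))x_*$.

For $t>1$, choose $b>0$ with $1-b>1/t$. Let $A$ be the set of $b$-regular $r$ with $D(r)^2\le tx_*$, and let $F=1_A/\gamma_n(A)$. Then

$$\Psi\le\frac1{\gamma_n(A)}=e^{(1/t+o(1))p\log p},\qquad\mathbb P(|\varrho|>\rho_*)\le e^{-(1-b+o(1))p\log p}.$$

So (3) holds for every fixed $\eta$. Taking $v=\theta/\theta_0$ in Proposition 2 gives $\Xi_+\le tx_*/\cos^22\eta$ w.h.p. Let $t\downarrow1$ and $\eta\downarrow0$.

### D.2 The Proportional Regime

In this subsection $\delta\doteq Mn^{-1/(1-\zeta)}$ for a constant $M$ to be chosen, and $c,C$ do not depend on $M$. We have

$$n^{E'm}\delta^{E'm-p}=M^{E'm-p},\qquad E'm-p\ge cn,\tag{11}$$

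and $\delta\le1/n$ for large $n$.

**Lower Bound.** The variable $D_0(z)^2$ is the minimum of $(m!)^{E'}$ chi-square variables, each with $E'(m-1)$ degrees of freedom. If $\Xi_-\le n\delta^2$ and $\|G\|\le3\sqrt n$, some point of a fixed $\delta$-net has $D_0(G\theta)\le4\delta\sqrt n$. This has probability at most

$$(3/\delta)^{p+1}(m!)^{E'}(C\delta)^{E'(m-1)}\le C^n\delta^{-E}M^{E'm-p},$$

which tends to zero for small $M$.

**A Planted Law.** For $s\in(0,1]$, let $\mathbb Q_s$ be the law of

$$r^e=\sqrt{1-s^2}\,\pi_ew+sz^e,\qquad e\le E.$$

Here $w$ is standard Gaussian in $\mathbb R^m$, the $\pi_e$ are uniform permutations, and all variables are independent. Let $F_s=d\mathbb Q_s/d\gamma_n$.

Take $b=3/4$. Let $A$ be the set of $b$-regular vectors satisfying

$$D(r)\le2\delta\sqrt n,\qquad|r|^2\le2n,\qquad\#\{(j,j'):|r_j-r_{j'}|<1/n\}\le4(E+1)n.$$

Under $\mathbb Q_\delta$, each $r^e$ is an i.i.d. standard normal sample. Condition (R1) holds w.h.p. by truncation at $2\sqrt{\log n}$ and Markov's inequality. Conditions (R2) and (R3) hold w.h.p. because their left sides have means $1$ and at most $\sqrt p$. The first two displayed conditions also hold w.h.p., since $D(r)\le\delta|z|$. The number of close pairs has mean at most $(E+1)n$. Hence $\mathbb Q_\delta(A)\ge1/2$ for large $n$.

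We claim that

$$F_s(r)\le C^n\Big(1+\frac1{ns}\Big)^{E'm}\qquad(r\in A,\ 0<s\le1).\tag{12}$$

Given the permutations, $\mathbb Q_s$ is Gaussian. Its variance is at least $1$ on the corresponding $V_\pi$ and equals $s^2$ on $V_\pi^\perp$. Its density relative to $\gamma_n$ is thus at most $s^{-E'm}\exp\{|r|^2/2-\operatorname{dist}(r,V_\pi)^2/(2s^2)\}$. Write the squared distance in pairwise form, keep only the pairs involving environment $1$, and average over $\pi$. This gives

$$F_s(r)\le s^{-E'm}e^n\prod_{e=2}^E\frac1{m!}\operatorname{per}\Big(e^{-(r_i^1-r_j^e)^2/(2Es^2)}\Big)_{i,j}.$$

Let $n_l$ count the coordinates in $[l/n,(l+1)/n)$. On $A$, $\sum_ln_l^2\le Cn$, so $\sum_ln_ln_{l+k}\le Cn$ for every $k$. The entries of each matrix above therefore sum to at most $Cn(1+ns)$. Its permanent is at most the product of its row sums, hence at most $\{C(1+ns)\}^m$. This proves (12).

**Upper Bound.** Take $F=F_\delta1_A/\mathbb Q_\delta(A)\le2F_\delta$, and let $u=\sqrt{1-\rho^2}$. If $r\sim\mathbb Q_\delta$, then $\rho r+uz'\sim\mathbb Q_s$, where $s^2=u^2+\rho^2\delta^2\ge\max(u,\delta)^2$. By (12),

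$$\Psi(\rho)\le2\int FF_s\,d\gamma_n\le C^n\Big(1+\frac1{n\max(u,\delta)}\Big)^{E'm}.$$

If $|\rho|>\rho_*$, then $u\le2p^{-1/4}$. Multiply by the density bound $C\sqrt p\,u^{p-2}$, and treat $u\ge1/n$ and $u<1/n$ separately. Using (11),

$$\mathbb E[\Psi(\varrho);|\varrho|>\rho_*]\le C^n(2p^{-1/4})^{p-2}+C^n\delta^{-2}M^{-(E'm-p)}.$$

For large $M$, this is eventually below $\operatorname{cap}(\pi/8)$. Proposition 2 then gives $\Xi_+\le8n\delta^2$ w.h.p. ∎

## E PROOFS OF THEOREMS 1 AND 2 AND COROLLARY 1

### E.1 Reduction to Pure Noise

The vector $\Sigma^{1/2}(1,-\beta)$ ranges over an affine hyperplane at distance $\sigma_0$ from the origin. Rescale $Y$ so that $\sigma_0=1$; this scales $\hat\Gamma$, $R$ and $\sigma^2(\hat\beta)$ by the same factor. After a rotation, the residual vector is $(G+\mathsf M)v$, where $v_0=1$, $|v|^2=\sigma^2(\beta)$, and $\mathsf M$ is deterministic with identical rows within each environment.

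Identify the range of $P$ with $\mathbb R^{E'}$. Separating column $0$ from the others, write

$$P\mathsf M=(M_0,M_1),\qquad PG=(N_0,N_1),\qquad B=(B_0,B_1)\doteq P(G+\mathsf M).$$

By (2),

$$n\hat\Gamma=\min_{v_0=1}\big\{|Bv|^2+D_0(Gv)^2\big\}.\tag{13}$$

The process $v\mapsto D_0(Gv)$ depends only on $G-PG$, so it is independent of $B$.

Since $n\mathrm{WV}(\beta)=|P\mathsf Mv|^2$, the ridge regression formula gives

$$R=1+M_0^\top J^{-1}M_0,\qquad J\doteq M_1M_1^\top+pI.$$

The following matrices have fixed size and satisfy

$$J^{-1/2}M_1N_1^\top=O_P(1),\qquad N_1N_1^\top-pI=O_P(\sqrt p),\qquad J^{-1/2}N_0=o_P(1).$$

Hence $J^{-1/2}B_1B_1^\top J^{-1/2}\to I$ in probability. Let $v_*$ be the shortest vector in $\mathcal H\doteq\{v:v_0=1,\ Bv=0\}$. It follows that

$$|v_*|^2=1+B_0^\top(B_1B_1^\top)^{-1}B_0=(1+o_P(1))R.\tag{14}$$

Inside $\ker B$, the set $\mathcal H$ is the hyperplane through $v_*$ orthogonal to $v_*$. Restrict (13) to $\mathcal H$ and condition on $B$. This gives

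$$n\hat\Gamma\le|v_*|^2\,\Xi_+',\tag{15}$$

where $\Xi_+'$ has the law of $\Xi_+$ with $p-E'$ in place of $p$. That replacement changes the scales in Proposition 4 by a factor $1+o(1)$.

In the other direction, $D_0(Gv)^2\ge\Xi_-|v|^2$, so

$$n\hat\Gamma\ge\Xi_-\big\{1+B_0^\top(B_1B_1^\top+\Xi_-I)^{-1}B_0\big\}=(1+o_P(1))\,\Xi_-|v_*|^2.\tag{16}$$

Here we used $\Xi_-=o_P(1)$ and $B_1B_1^\top\succeq(p/2)I$ w.h.p.

### E.2 Conclusion

Equations (14)–(16) and Proposition 4 prove Theorem 2 and the first limit in Theorem 1.

For the second limit, let $\hat v$ correspond to $\hat\beta$. Then

$$|B\hat v|^2+\Xi_-|\hat v|^2\le\Xi_+'|v_*|^2.$$

This gives $|\hat v|\le(1+o_P(1))|v_*|$. It also gives $\operatorname{dist}(\hat v,\mathcal H)\le\sqrt{2/p}\,|B\hat v|=o_P(|v_*|)$, and hence the matching lower bound on $|\hat v|$. By (14), $\sigma^2(\hat\beta)/R\to1$. ∎

### E.3 Proof of Corollary 1

For fitted residuals $r^e$, the estimator in environment $e$ is

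$$\hat q_e(u)=\sum_{i=2}^m\big(r^e_{(i)}-r^e_{(i-1)}\big)K_h\Big(u-\frac{i-1}m\Big),$$

where $K_h\ge0$ integrates to one, is supported on $[-h,h]$, and $h\to0$. For large $n$, $\int_{1/4}^{3/4}\hat q_e$ is therefore at least the distance between the empirical quantiles of orders $1/3$ and $2/3$.

Since $p=o(n)$, the Vapnik–Chervonenkis theorem gives uniform convergence of empirical probabilities over half-spaces. Thus $\int_{1/4}^{3/4}\hat q\ge c\,\sigma(\hat\beta)$ w.h.p. By Cauchy–Schwarz,

$$\int_0^1\mathbb B_1^2\hat q^2\ge\Big(\int_{1/4}^{3/4}\mathbb B_1\hat q\Big)^2.$$

Given the data, the integral on the right is a centered Gaussian. Its variance is at least $\frac1{16}(\int_{1/4}^{3/4}\hat q)^2$, because the bridge covariance is at least $1/16$ on $[1/4,3/4]^2$. Hence $n\hat t_\alpha\ge c\,\sigma^2(\hat\beta)$ w.h.p. Theorem 1 gives $n\hat\Gamma=O_P(\sigma^2(\hat\beta)/p)$, which proves part 1.

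Theorem 1 also gives $\hat\Gamma/\tilde t=(1+o_P(1))R/(2\operatorname{Var}Y^1)$. In part 2, $\mathrm{WV}(\beta^*)=0$, so $R\le\operatorname{Var}\varepsilon^1\le\operatorname{Var}Y^1$. In part 3, $R\ge n\Gamma/p\ge3\operatorname{Var}Y^1$. ∎
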